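# A Median Argument for Learning Noisy Linear Threshold Functions with Restricted Focus of Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson [1] proved that a learner who sees one input bit per example can efficiently learn linear threshold functions over the uniform Boolean cube to error $1/4+2\eta+\tau$, even if an adversary corrupts an $\eta$ fraction of the labels. The difficult ingredient, which he cites, is a theorem of Gotsman and Linial that is usually derived from the sharp Khintchine inequality. This paper gives a complete proof in which that ingredient comes from one observation: a fixed number lies strictly between two independent copies of a random variable with probability at most $1/2$. The proof needs no Fourier expansion and no moment above the second, and the only result it quotes is Hoeffding's bound. Jackson's two theorems on attribute noise also receive short proofs.

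## 1 Introduction

A linear threshold function labels each point of the Boolean cube with the sign of an affine function. Jackson [1] studied learning such functions from noisy uniform examples in the Restricted Focus of Attention model of Ben-David and Dichterman [2]. His central theorem achieves error $1/4+2\eta+\tau$ under adversarial label noise of rate $\eta$, for any tolerance $\tau>0$. His other two theorems adapt the argument to attribute noise and to context-sensitive attribute noise.

Jackson's learner estimates the correlation of the label with each bit, forms the corresponding affine function, and rounds it by a rule of Blum *et al.* [3]. The analysis depends on the theorem of Gotsman and Linial [4] that a linear threshold function has Fourier weight at least $1/2$ in degrees zero and one. The standard proof of that theorem adds a variable to absorb the threshold and then applies Szarek's sharp Khintchine inequality [5], which says that $(E|S|)^2\ge E[S^2]/2$ for every weighted sum $S$ of independent uniform signs.

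Szarek's inequality was reproved by Haagerup [6] and Tomaszewski [7]. The two shortest proofs we know are more recent. Latała and Oleszkiewicz [8] (see also [9]) use the Fourier expansion to obtain a Poincaré inequality for even functions, and then bound the influences of $|S|$. Tang and Tkocz [10, Sections 5.1–5.2] start from an integration-by-parts identity of Barański *et al.* [11], which replaces one sign by a continuous uniform variable. A convexity comparison then gives $E|S|^3\le 2E[S^2]\,E|S|$, and interpolation between the first and third moments finishes their proof.

This paper proves all three of Jackson's theorems with their original error bounds. The main step takes two independent instances and, for each coordinate, the median of three numbers. A weighted sum of these medians gives the Gotsman–Linial bound in one chain of inequalities, which proves Szarek's inequality along the way. There is no spectral estimate, third-moment bound or interpolation, and the threshold is treated like any other weight. The constant $1/2$ is simply the maximum of $2p(1-p)$.

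Testing a linear form one coordinate at a time is familiar from Stein's method and is also the approach of [10, 11]. We have not seen the median argument elsewhere. The learning algorithms and the reduction to squared error are Jackson's, except that we round with a random threshold, a device used by Kalai *et al.* [12]. For context-sensitive noise, one four-term expansion replaces Lemmas 2–8 of [1] and the case analysis that follows them.

## 2 Preliminaries

### 2.1 Notation

We write the cube as $\{-1,1\}^n$ and draw instances $x$ uniformly from it. Set $x_0=1$, and for $v\in\mathbf R^{n+1}$ write $v\cdot x=\sum_{i=0}^n v_ix_i$. Norms are Euclidean.

The class $\mathcal L$ of linear threshold functions consists of the $\{-1,1\}$-valued functions $f$ for which some weight vector $w\ne0$ satisfies $f(x)(w\cdot x)=|w\cdot x|$ for all $x$.

For a real function $q$ on the cube, let $\hat q$ be the vector with entries $\hat q_i=E[q(x)x_i]$, $0\le i\le n$. Since $E[x_ix_j]=0$ for $i\ne j$, expanding the square gives

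$$E[(q-v\cdot x)^2]=E[q^2]-\|\hat q\|^2+\|v-\hat q\|^2. \tag{1}$$

### 2.2 Learning Models

A noiseless example is a pair $(x,f(x))$. Each noise model is defined in the section that treats it. A class is *efficiently $\phi$-learnable* if, for every target $f$ in the class, the learner outputs with probability at least $1-\delta$ a hypothesis $h$ with $\Pr[h\ne f]\le\phi$, in time polynomial in $n$, $1/\tau$ and $\log(1/\delta)$. As in [1], $h$ may be randomized, and its error is taken over a uniform instance and its own randomness. We may assume $\tau\le1$, and throughout we put

$$\xi=\frac{\tau}{3(n+1)}.$$

### 2.3 Restricted Focus of Attention

A *$k$-RFA* learner names $k$ positions before each example is drawn, and sees only those bits and the label.

Hoeffding's bound [13] says that the mean of $N$ independent copies of a $[-1,1]$-valued variable misses its expectation by more than $\epsilon$ with probability at most $2e^{-N\epsilon^2/2}$. Consider $K$ such variables, each depending on at most $k$ bits and the label. Using $\lceil2\epsilon^{-2}\ln(2K/\delta)\rceil$ fresh examples for each, a $k$-RFA learner estimates all their expectations to within $\epsilon$ with probability at least $1-\delta$. Our learners use examples only in this way, and the proofs below assume that the estimates succeed.

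## 3 Weak Agnostic/Adversarial Noise Learning

Under *adversarial noise* of rate $\eta$, examples are labeled by a fixed Boolean function $f^\eta$ satisfying $\Pr[f^\eta\ne f]\le\eta$. We first prove the one property of $\mathcal L$ that we need, and then turn to the learner.

### 3.1 A Property of $\mathcal L$

Write $\operatorname{med}$ for the median of three numbers.

**Lemma 1.** *Let $X,X'$ be independent copies of a random variable that takes finitely many values and is symmetric about $a$. Then $a\,E[\operatorname{med}(0,X,X')]\ge a^2/2$.*

*Proof.* As a function of $t$, $\operatorname{med}(t,X,X')$ is continuous, with slope $1$ between $X$ and $X'$ and slope $0$ elsewhere. Its expectation $\mu(t)$ is therefore continuous and piecewise linear, with slope $2p(1-p)\in[0,1/2]$, where $p=\Pr[X<t]$. Reflection about $a$ shows that $\mu(a)=a$. Hence $|\mu(0)-a|\le|a|/2$, which gives the claim. □

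**Lemma 2 (the Gotsman–Linial bound).** *If $f\in\mathcal L$ then $\|\hat f\|^2\ge1/2$.*

*Proof.* Let $w$ be a weight vector for $f$, and put $F=|w\cdot x|$ and $s_i=x_if(x)$. Then $\sum_i w_is_i=F$, and so $E[F]=w\cdot\hat f$. The variable

$$s_iF=x_i(w\cdot x)=w_i+\sum_{j\ne i}w_jx_ix_j$$

is symmetric about $w_i$, because the last sum changes sign when we negate $x_i$ (or, if $i=0$, all of $x_1,\dots,x_n$).

Define $F'$ and $s_i'$ in the same way from an independent instance. Whether or not the signs $s_i,s_i'$ agree,

$$\operatorname{med}(0,s_iF,s_i'F')=\frac{s_i+s_i'}2\min(F,F').$$

Multiply by $w_i$, apply Lemma 1, and sum over $i$. Since $(F+F')/2\le\max(F,F')$, we get

$$\frac{\|w\|^2}2\le E\left[\frac{F+F'}2\min(F,F')\right]\le E[FF']=(w\cdot\hat f)^2\le\|w\|^2\|\hat f\|^2. \tag{2}$$

Now divide by $\|w\|^2$. □

### 3.2 Learning $\mathcal L$

Every hypothesis in this paper has the form

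$$h_v(x)=\operatorname{sign}(v\cdot x+U),$$

where $U$ is drawn uniformly from $[-1/2,1/2]$ at each evaluation.

**Lemma 3.** *Let $f$ be any Boolean function and let $b\in[-1,1]^{n+1}$. If $|v_i-b_i|\le\xi$ for all $i$, then*

$$\Pr[h_v\ne f]\le\tfrac12\left(1-\|\hat f\|^2+\|b-\hat f\|^2\right)+\tau.$$

*Proof.* Fix $x$ and let $t=f(x)(v\cdot x)$. The probability of an error at $x$ is at most

$$\max(0,\tfrac12-t)\le\tfrac12(1-t)^2=\tfrac12(f(x)-v\cdot x)^2.$$

By (1), the overall error is at most $\frac12(1-\|\hat f\|^2+\|v-\hat f\|^2)$. Because $|b_i-\hat f_i|\le2$, replacing $v$ by $b$ changes this expression by at most $\frac12(n+1)(4\xi+\xi^2)\le\tau$. □

**Theorem 1.** *Let $\eta,\tau>0$. Under the uniform distribution with adversarial noise of rate $\eta$, the class $\mathcal L$ is efficiently 1-RFA $(1/4+2\eta+\tau)$-learnable.*

*Proof.* The learner estimates each $b_i=E[f^\eta(x)x_i]$ to within $\xi$, calls the estimate $v_i$, and outputs $h_v$. Apply (1) to $q=f^\eta-f$ and the vector $\hat q=b-\hat f$. The left side is nonnegative, so

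$$\|b-\hat f\|^2\le E[(f^\eta-f)^2]\le4\eta.$$

Lemmas 2 and 3 now bound the error by $\frac12(1-\frac12+4\eta)+\tau$. □

Weak agnostic learning measures error against $f^\eta$ instead. For $\eta<1/8$ we have $\|b\|\ge1/\sqrt2-2\sqrt\eta>0$, and Lemma 3 applied to $f^\eta$ gives

$$\Pr[h_v\ne f^\eta]\le\tfrac12-\tfrac12\left(1/\sqrt2-2\sqrt\eta\right)^2+\tau.$$

## 4 Attribute Noise

Under *attribute noise*, an example is $(\tilde x,f(x))$, where $\tilde x$ results from flipping a random set of the bits $x_1,\dots,x_n$. This set is independent of $x$, and its distribution is arbitrary and unknown. Let $p_i$ be the probability that bit $i$ is flipped, with $p_0=0$, and let $p=\max_ip_i$.

**Theorem 2.** *Let $\tau>0$. Under the uniform distribution with unknown attribute noise satisfying $p<1/2$, the class $\mathcal L$ is efficiently 1-RFA $(1/4+p^2+\tau)$-learnable.*

*Proof.* Run the same learner. By independence, it now estimates $b_i=E[f(x)\tilde x_i]=(1-2p_i)\hat f_i$. Thus $\|b-\hat f\|^2\le4p^2\|\hat f\|^2$, and Lemmas 2 and 3 give

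$$\Pr[h_v\ne f]\le\tfrac12\left(1-(1-4p^2)\|\hat f\|^2\right)+\tau\le\tfrac14+p^2+\tau. \tag{3}$$

□

## 5 Context-Sensitive Attribute Noise

Under *restricted context-sensitive attribute noise* (RCSAN), the label $y=f(x)$ is again left intact. Given $x$, bit $i$ is flipped with an unknown probability $p_i(x_i,y)$. Let $\bar p_i$ be the average of the four values of $p_i$, and let $\bar p=\max_i\bar p_i$.

The targets are the *homogeneous* threshold functions $\mathcal L_h$, which have a weight vector with $w_0=0$ and $w\cdot x\ne0$ on the cube. (The second condition is implicit in [1, Lemma 2].) These functions are odd: $f(-x)=-f(x)$.

**Theorem 3.** *Let $\tau>0$. Suppose that an unknown RCSAN process has $\bar p<1/2$, and that the learner knows an attribute $k$ and a number $\beta>0$ with $\bar p_k=0$ and $|\hat f_k|>\beta$. Then, under the uniform distribution, $\mathcal L_h$ is 2-RFA $(1/4+\bar p^2+\tau)$-learnable in time polynomial in $n$, $1/\tau$, $1/\beta$ and $\log(1/\delta)$.*

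*Proof.* Fix $i\ge1$. Every function of two signs is a multilinear polynomial in them, so

$$E[\tilde x_i\mid x]=x_i\bigl(1-2p_i(x_i,y)\bigr)=\alpha_ix_i+\gamma_iy+\kappa_i+\lambda_ix_iy.$$

Multiplying by $x_i$ or by $y$ and averaging over the four sign pairs shows that $\alpha_i=1-2\bar p_i$ and $|\gamma_i|\le1$. The last two terms are even functions of $x$, so they are orthogonal to the odd functions $y$ and $x_k$. As $\tilde x_k=x_k$, for $i\ne k$ we obtain

$$E[y\tilde x_i]=\alpha_i\hat f_i+\gamma_i,\qquad E[\tilde x_k\tilde x_i]=\gamma_i\hat f_k,\qquad E[y\tilde x_k]=\hat f_k.$$

The learner estimates these expectations to within $\epsilon=\beta\xi/5$, obtaining $A_i$, $B_i$ and $C$ respectively. It outputs $h_v$, where $v_0=0$, $v_k=C$, and $v_i=A_i-B_i/C$ for all other $i$.

We have $|C|\ge\beta/2$ and $|B_i-\gamma_iC|\le2\epsilon$. Therefore

$$|v_i-(1-2\bar p_i)\hat f_i|\le\epsilon+4\epsilon/\beta\le\xi.$$

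This bound also holds for $i=k$, and $v_0=0=\hat f_0$ because $f$ is odd. So (3) applies with $\bar p$ in place of $p$. □

## 6 Further Work

Any improvement to the constant in Lemma 2 improves all three theorems. The conjectured value is $2/\pi$, and values above $1/2$ are known [9, 14]. The first two inequalities in (2) are equalities when $w\cdot x=x_1+x_2$, so a better constant would require more care in the last one. Can a median argument achieve this?

Jackson asked whether Theorem 3 holds without a noise-free attribute. For 2-RFA learners it does not. Let $f$ be the majority of an odd number $n$ of bits, and put $c=\hat f_1$, so that $0<c\le1/\sqrt n$. Independently flip each bit that agrees with $f(x)$ with probability $c/(1+c)$. This is an RCSAN process for either of the targets $f$ and $-f$, and

$$E[\tilde x_i\mid x]=\frac{x_i-cf(x)}{1+c}.$$

Hence $E[f\tilde x_i]=0$, while oddness gives $E[f]=E[f\tilde x_i\tilde x_j]=0$. The label is thus a fair coin independent of any two noisy bits, and a 2-RFA learner cannot distinguish $f$ from $-f$. We leave open which assumptions suffice when the learner may see more bits.
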